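# Inadmissibility of the canonical vector rule for three or more Gaussian groups in two or more dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear discriminant analysis assigns a new observation to the nearest group mean in the space of canonical vectors, with an adjustment for group sizes. We ask whether this rule can be improved at every parameter value. Consider $G\ge3$ Gaussian groups with a common unknown covariance matrix, fixed group sizes $n_g$ summing to $N$, group probabilities $n_g/N$, and dimension $2\le p\le N-G$. We prove that some rule has strictly smaller misclassification probability whenever the means are not all equal. The gain is bounded below by a positive function of the largest Mahalanobis distance between groups, uniformly over locations and covariance matrices. For two groups of equal size, no such uniform gain is possible. The result also applies when $p\gg N$, provided that $G-1$ linearly independent canonical vectors are estimated from a separate sample. For equal group sizes our proof is nonconstructive, and we give no numerical bound on the gain.

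## 1 Introduction

Linear discriminant analysis (LDA) with $G$ groups has two steps. The first estimates up to $G-1$ canonical vectors. The second projects the data onto these vectors and classifies by the sample Mahalanobis distance. Research on the $p\gg N$ setting has concentrated on the first step. Gaynanova, Booth and Wells (2016) estimate all canonical vectors through one convex problem, and prove that the resulting classifier is consistent. Gaynanova and Kolar (2015) sharpen the variable selection guarantee, and Bing, Li and Wegkamp (2024) bound the excess risk of related multi-group methods. A guiding aim of this work is to obtain for many groups the guarantees that are available for two.

The second step is inherited from classical LDA, where it has strong credentials. With equal group sizes it is both the likelihood ratio rule and a generalized Bayes rule (Geisser, 1964). Ellison (1962), Das Gupta (1965) and Kiefer and Schwartz (1965) prove admissibility of likelihood ratio and related classification rules. However, they treat the label of the new observation as a parameter, so a competitor must do at least as well for each group separately. Classifiers are usually compared by their overall error, which averages over the label. Averaging can destroy admissibility, as Brown (1990) showed in regression.

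Improved estimators of the discriminant coefficients are known under quadratic loss (Haff, 1986; Dey and Srinivasan, 1991). The criterion of Gaynanova et al. (2016) is motivated by a loss of this kind, studied by Rukhin (1992). Such improvements need not lower the overall error. Indeed, Gaynanova et al. exploit the fact that scaling and rotating the canonical vectors leaves every classification unchanged.

This article examines the second step directly, in finite samples and with unknown covariance. It turns out that the analogy between two groups and many groups fails here. For Gaussian groups with probabilities $n_g/N$, we show the following.

(a) If $G\ge3$ and $2\le p\le N-G$, then LDA is inadmissible for the overall error. The gain has a positive lower bound that depends on the parameters only through the separation of the groups.

(b) No gain of this kind is possible for two groups of equal size.

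(c) For any $p$, conclusion (a) holds for the rule based on any full-rank estimate of the canonical vectors computed from independent data, provided that $N\ge 2G-1$. The improved rule uses the same selected features.

To our knowledge, (a) is the first result of its kind for several groups with unknown covariance. It covers three groups in the plane of their two canonical variates. Statement (b) is an adaptation of the argument of Kiefer and Schwartz (1965).

The proof of (a) borrows three ideas: the duality between admissibility and nearly Bayes procedures (Stein, 1955), reduction by the triangular group (James and Stein, 1961; Eaton and Sudderth, 1993), and a controllability argument of Krener (1974). The main new step is an inequality that controls all priors at once, including sequences of priors that escape to infinity.

Section 2 formulates the problem, reduces the data and treats two groups. Section 3 states the main theorem and its consequences. Section 4 discusses limitations. All proofs are in Appendix A.

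## 2 Methodology

### 2.1 Notation

We write $|v|$ for the Euclidean norm of a vector. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_2$ is the operator norm. The group of $p\times p$ orthogonal matrices is $\mathbb O^p$. The first two coordinate vectors of $\mathbb R^p$ are $e_1,e_2$, and the last coordinate vector of $\mathbb R^G$ is $e_*$. We identify $\mathbb R^{G-1}$ with $e_*^\perp$. Cholesky factors are lower triangular with positive diagonal. The letters $K,K_0,K_1,\dots$ denote positive constants whose values may change between arguments.

### 2.2 Classification problem

We observe $n_g$ independent vectors from $N(\mu_g,\Sigma)$ for $g=1,\dots,G$. The means $\mu=(\mu_1,\dots,\mu_G)$ and the positive definite $p\times p$ matrix $\Sigma$ are unknown. Let $\bar X_g$ be the group means and $\bar X$ the overall mean. Let $W$ be the pooled covariance matrix, with $\nu=N-G$ degrees of freedom, and put $S=\nu W$.

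Given a matrix $V$ of canonical vectors, Gaynanova et al. (2016) classify a new observation $x$ by

$$
\hat h_V(x)=\arg\min_g\ (x-\bar X_g)^\top V(V^\top WV)^{-1}V^\top(x-\bar X_g)-2\log\frac{n_g}{N}. \tag{1}
$$

Except in Corollary 2, we assume $\nu\ge p$. If all sample canonical vectors are retained, (1) becomes the classical rule

$$
\hat h(x)=\arg\min_g\ (x-\bar X_g)^\top W^{-1}(x-\bar X_g)-2\log\frac{n_g}{N}. \tag{2}
$$

The new observation is independent of the training data and comes from group $g$ with probability $n_g/N$. A *rule* $h$ is a possibly randomized choice of label based on $x$ and the training data. Its risk $R(h;\mu,\Sigma)$ is the overall probability of misclassification. The *separation* of the groups is

$$
\delta(\mu,\Sigma)=\max_{g,k}\,|\Sigma^{-1/2}(\mu_g-\mu_k)|.
$$

**Definition.** A rule $h$ is a *uniform improvement* on $\hat h$ if there is a continuous function $\gamma:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that

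$$
R(h;\mu,\Sigma)\le R(\hat h;\mu,\Sigma)-\gamma\big(\delta(\mu,\Sigma)\big)\qquad\text{for all }\mu,\Sigma. \tag{3}
$$

This is stronger than domination, because the gain may not fade as the means are shifted or as $\Sigma$ becomes ill conditioned.

### 2.3 Reduction of the data

Let $D$ be the $p\times(G-1)$ matrix of orthogonal contrasts between group means from Proposition 1 of Gaynanova et al. (2016). We append one contrast for the new observation and standardize:

$$
Y=\Big[\sqrt N D,\ \sqrt{\tfrac N{N+1}}\,(x-\bar X)\Big],\qquad T=S+YY^\top=LL^\top,\qquad U=L^{-1}Y,
$$

where $L$ is the Cholesky factor of $T$. Given the label of $x$, the columns of $Y$ are independent normal vectors with covariance $\Sigma$, and they are independent of $S$. The matrix $U$ lies in $\mathcal U=\{U\in\mathbb R^{p\times G}:\|U\|_2<1\}$. On $\mathcal U$ define the *level*

$$
\ell(E)=-\log\det(I-EE^\top).
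$$

**Proposition 1.** *Let $c_g=n_g/(n_g+1)$. There are linearly independent unit vectors $w_1,\dots,w_G\in\mathbb R^G$ with $Yw_g=\sqrt{c_g}\,(x-\bar X_g)$. With $P_g=I-w_gw_g^\top$,*

$$
\frac{\det(I-UP_gU^\top)}{\det(I-UU^\top)}=1+(Uw_g)^\top(I-UU^\top)^{-1}Uw_g=1+c_g(x-\bar X_g)^\top S^{-1}(x-\bar X_g). \tag{4}
$$

*Suppose all $n_g=n$, and put $c=n/(n+1)$. Then $\hat h=\arg\max_g\ell(UP_g)$. Moreover, $w_g^\top w_k=c$ for $g\ne k$, and*

$$
w_g=\beta e_*-\alpha v_g,\qquad \alpha=\sqrt{\frac{G-1}{G(n+1)}},\qquad \beta=\sqrt{1-\alpha^2},
$$

*where the $v_g\in\mathbb R^{G-1}$ are unit vectors with $v_g^\top v_k=-1/(G-1)$.*

Let $\mathbb P_0$ denote the law of $U$ when all means are equal. For $A\in\mathbb R^{p\times(G-1)}$ and $y\in\mathbb R^p$, put $U(A,y)=L_y^{-1}[A,y]$, where $L_y$ is the Cholesky factor of $I+yy^\top$. Finally, let $J_i=1+y_1^2+\dots+y_i^2$.

**Proposition 2.**

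*(i) A rule based on $U$ is a uniform improvement if its risk is smaller than that of $\hat h$ whenever $\Sigma=I$ and the means are not all equal.*

*(ii) The law $\mathbb P_0$ has density proportional to $\det(I-UU^\top)^{(\nu-p-1)/2}$. Let $\Sigma=I$, and let $\Theta_g$ be the mean of $Y$ when $x$ has label $g$. Then $U$ has density*

$$
f_g(U)=e^{-\|\Theta_g\|^2/2}\,\mathbb E_L\exp\langle L^\top\Theta_g,UP_g\rangle \tag{5}
$$

*with respect to $\mathbb P_0$, where $LL^\top$ is standard Wishart with $N$ degrees of freedom.*

*(iii) Let $y$ have density*

$$
q(y)\propto J_p^{-(N-p+1)/2}\prod_{i<p}J_i^{-1}. \tag{6}
$$

*For every $A$ with $\|A\|_2<1$, the expectation $\mathbb E_y f_g(U(A,y))$ does not depend on $g$. If $p\ge2$, then $J_1/J_p$ is independent of $y_1$ and has the $\mathrm{Beta}((N-p)/2,(p-1)/2)$ law.*

Part (iii) expresses the fact that the distribution of the training data does not depend on the label of $x$.

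### 2.4 A criterion for improvement

Suppose the group sizes are equal and $\Sigma=I$. By a *prior* we mean a finitely supported nonnegative measure $\omega$ on the means, not necessarily of mass one. Define

$$
M_g=\int f_g\,d\omega,\qquad \operatorname{Reg}(\omega)=\mathbb E_0\Big[\max_gM_g(U)-M_{\hat h}(U)\Big].
$$

Thus $\operatorname{Reg}(\omega)/G$ is the largest integrated gain over $\hat h$ among rules based on $U$. The following criterion is a version of the one in Stein (1955).

**Proposition 3.** *Let the group sizes be equal. Suppose that for every $\mu^0$ whose means are not all equal,*

$$
\inf\{\operatorname{Reg}(\omega):\omega(\{\mu^0\})\ge1\}>0. \tag{7}
$$

*Then there is a uniform improvement based on $U$.*

### 2.5 The case $G=2$

**Proposition 4.** *Let $G=2$, $n_1=n_2$ and $p\le N-2$. Then no rule is a uniform improvement on $\hat h$. Moreover, a translation invariant rule whose risk never exceeds that of $\hat h$ equals $\hat h$ almost surely.*

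## 3 Theory

Both conclusions of Proposition 4 fail once there is a third group and a second feature.

**Theorem 1.** *In the Gaussian model of Section 2.2, let $G\ge3$ and $2\le p\le N-G$, with arbitrary fixed group sizes. Then there is a uniform improvement $h$ on $\hat h$. It can be chosen to depend only on $U$, and hence to be invariant under translations and positive rescalings of the features.*

The rule $h$ and the function $\gamma$ depend only on $p,n_1,\dots,n_G$. No external randomization is needed. The direction of the within-group residual vector of the first feature is uniform on a sphere and independent of $(Y,S)$, so it can serve as the randomizer.

The substance of the theorem lies in the case of equal group sizes, where $\hat h$ is generalized Bayes. We outline the argument. If $\hat h$ is nearly Bayes for $\omega$, then $M_g$ and $M_k$ nearly agree wherever groups $g$ and $k$ tie for first place. Chains of such ties force $M_g$ to be close to a strictly convex function of the single number $\det(I-UP_gU^\top)$. This conflicts with Proposition 2(iii), because the density (6) is not spherically symmetric. To detect the asymmetry we need $v_1$ and $v_2$ to be non-collinear, which holds exactly when $G\ge3$. Lemma 4 supplies the compactness that makes this reasoning rigorous.

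**Corollary 1.** *Under the assumptions of Theorem 1, let $0<\delta_0\le\delta_1<\infty$. Then $\hat h$ is not minimax over any nonempty set of parameters on which $\delta_0\le\delta\le\delta_1$. Its Bayes risk exceeds the optimal Bayes risk by at least a fixed positive amount for every probability distribution on such parameters.*

We now return to the $p\gg N$ setting.

**Corollary 2.** *Let $G\ge3$ and $N\ge2G-1$, with $p$ arbitrary. Let $\hat V$ be a $p\times(G-1)$ matrix of rank $G-1$ that is independent of $x$ and of the sample used in (1). There is a rule $h_{\hat V}$, which uses that sample and $x$ only through their projections onto $\hat V$, such that conditionally on $\hat V$,*

$$
R(h_{\hat V};\mu,\Sigma)\le R(\hat h_{\hat V};\mu,\Sigma)-\gamma\big(\delta(\hat V^\top\mu,\hat V^\top\Sigma\hat V)\big)\qquad\text{for all }\mu,\Sigma.
$$

*Here $\gamma$ is as in (3), and it depends on neither $p$ nor $\hat V$.*

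In particular, $\hat V$ may be the sparse estimator of Gaynanova et al. (2016), computed on a separate part of the data, whenever that estimator has full rank. No sparsity or eigenvalue condition on the population is required.

## 4 Discussion

For three or more Gaussian groups, the usual way of turning canonical vectors into a classification can be uniformly improved. With sample splitting this remains true however well the vectors are estimated. For two groups of equal size there is no uniform improvement.

The theorem establishes existence. For equal group sizes the improved rule comes from a separation argument, and it may depend on the order of the features. We have no numerical lower bound on $\gamma$, and the gain may be small. Finding an explicit rule, and the largest attainable gain as $G$ and $p$ grow, are natural next problems.

Two cases are not covered. One is $p=1$ with $G\ge3$. The other is the use of the same observations both to estimate sparse canonical vectors and to form (1).

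## Appendix A

### Proof of Proposition 1

The columns of $Y$ are linear combinations of the $N+1$ observations. Their coefficient vectors form an orthonormal basis of the contrasts among $x,\bar X_1,\dots,\bar X_G$. The contrasts $\sqrt{c_g}(x-\bar X_g)$ have linearly independent unit coefficient vectors, with inner products $\sqrt{c_gc_k}$. Let $w_g$ be their coordinates in this basis.

Equation (4) follows from the matrix determinant lemma and $I-UU^\top=L^{-1}SL^{-\top}$. For equal sizes, $w_g^\top e_*=\sqrt{c(N+1)/N}=\beta$. The remaining claims follow. ∎

### Proof of Proposition 2

(i) Both $U$ and $\hat h$ are unchanged if all observations are translated, or multiplied by a lower triangular matrix with positive diagonal. We may therefore take $\Sigma=I$ and $\sum_g\mu_g=0$. The gain in risk is continuous in $\mu$. The centered configurations with separation $\delta$ form $\delta$ times a fixed compact set. The minimum gain over that set is the required $\gamma(\delta)$.

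(ii) When the means are equal and $\Sigma=I$, the density of $(S,Y)$ is proportional to $\det(S)^{(\nu-p-1)/2}e^{-\operatorname{Tr}T/2}$. The change of variables to $(T,U)$ has Jacobian $\det(L)^G$, and $\det S=\det T\det(I-UU^\top)$. Hence $T$ and $U$ are independent, with the stated laws.

The likelihood ratio under label $g$ is $\exp(\langle\Theta_g,LU\rangle-\|\Theta_g\|^2/2)$, and $\Theta_gw_g=0$. Averaging over $L$ gives (5).

(iii) Write $Y=[Y_0,Y_*]$, and let $L_0$ be the Cholesky factor of $S+Y_0Y_0^\top$. Put $A=L_0^{-1}Y_0$ and $y=L_0^{-1}Y_*$. Then $L=L_0L_y$ and $U=U(A,y)$. Conversely, $U$ determines $(A,y)$, because $L_y^{-1}$ is the Cholesky factor of $I-(Ue_*)(Ue_*)^\top$.

Under equal means, the factorization in (ii) shows that $A$ is independent of $(L_0,Y_*)$, and that $A$ has positive density on $\{\|A\|_2<1\}$. By Bartlett's decomposition, the variables $y_i/\sqrt{J_{i-1}}$, with $J_0=1$, are independent. The $i$th is distributed as a standard normal divided by an independent $\chi_{N-i}$ variable. This gives (6). It also shows that the ratios $J_{i-1}/J_i$ are independent $\mathrm{Beta}((N-i)/2,1/2)$ variables. Their product over $i\ge2$ is independent of $y_1$ and has the stated law.

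The likelihood ratio of $A$ under label $g$ is therefore $\mathbb E_yf_g(U(A,y))$. Since $A$ is a function of the training data, this ratio is the same for all $g$, for almost every $A$. It is continuous in $A$, so equality holds everywhere. ∎

### Proof of Proposition 3

Rules based on $U$ form a convex, weak* compact subset of $L^\infty(\mathbb P_0)^G$. The gain of a rule at a given $\mu$ is affine and weak* continuous. Fix $\mu^0$, and write the infimum in (7) as $G\varepsilon_0$.

We claim that, on any finite set of parameters containing $\mu^0$, some rule has nonnegative gain everywhere and gain at least $\varepsilon_0$ at $\mu^0$. Otherwise the compact convex set of gain vectors is strictly separated from the corresponding orthant. This yields a prior with $\operatorname{Reg}(\omega)<G\varepsilon_0\,\omega(\{\mu^0\})$. Since $\operatorname{Reg}\ge0$, we have $\omega(\{\mu^0\})>0$, and rescaling $\omega$ gives a contradiction.

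By compactness, one rule has nonnegative gain at all $\mu$ and positive gain at $\mu^0$. Its gain is then positive on a neighborhood of $\mu^0$. Countably many such neighborhoods cover all configurations whose means are not all equal. Mix the corresponding rules with positive weights and apply Proposition 2(i). ∎

### Proof of Proposition 4

Here $w_1=(-\alpha,\beta)^\top$ and $w_2=(\alpha,\beta)^\top$. Hence $\Theta_g=\theta a_g^\top$, where $a_1=(\beta,\alpha)^\top$, $a_2=(\beta,-\alpha)^\top$ and $\beta\theta=\sqrt{n/2}\,(\mu_1-\mu_2)$.

Following Kiefer and Schwartz (1965), draw $\eta\in\mathbb R^p$ with density proportional to $(1+|\eta|^2)^{-(\nu+1)/2}$. This is integrable because $\nu\ge p$. Set $\Sigma=(I+\eta\eta^\top)^{-1}$ and draw $\theta\sim N(0,I-\Sigma)$. Then $\delta>0$ almost surely.

Given $\eta$ and label $g$, the variables $Ya_g\sim N(0,I)$, $Yw_g\sim N(0,\Sigma)$ and $S$ are independent. Integrating over $\eta$, the density of $(S,Y)$ is a constant, the same for both labels, times

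$$
\det(S)^{(\nu-p-1)/2}\,e^{-\operatorname{Tr}T/2}\,\det\big(S+Yw_gw_g^\top Y^\top\big)^{-1/2}.
$$

So $\hat h$ is the almost surely unique Bayes rule among rules based on $(S,Y)$. This pair is sufficient for the data modulo translations, which proves the second claim.

Now suppose that $h$ satisfies (3). By sufficiency we may take $h=h(z,S,Y)$, where $z$ is the mean of all $N+1$ observations. Given the label, $z$ is independent of $(S,Y)$. Let $h_j(S,Y)$ be the average of $h(z,S,Y)$ over $z\sim N(0,j^2I)$.

Average (3) over a common shift of the means drawn from $N(0,j^2I)$. Under either label, the resulting law of $z$ approaches $N(0,j^2I)$ in total variation as $j\to\infty$. Therefore

$$
\limsup_jR(h_j;\mu,\Sigma)\le R(\hat h;\mu,\Sigma)-\gamma(\delta)
$$

at every parameter. By Fatou's lemma, this contradicts the Bayes property of $\hat h$. ∎

### Auxiliary lemmas for Theorem 1

Throughout this subsection, $G\ge3$, $p\ge2$ and all $n_g=n$. Put

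$$
\mathcal E_g=\{E\in\mathbb R^{p\times G}:Ew_g=0\},\qquad \mathcal E=\mathcal E_1,\qquad f=P_1e_*,\qquad s_k=P_1w_k\quad(k\ne1).
$$

Then $|f|=\alpha$, and $s_2,\dots,s_G$ is a basis of $w_1^\perp$.

The level is convex, since it equals $-\log\det\begin{pmatrix}I&E\\E^\top&I\end{pmatrix}$. It is invariant under left multiplication by $\mathbb O^p$, and it has positive derivative along rays away from zero.

For $0\le a<1$ and a unit vector $u\in\mathbb R^{G-1}$, define

$$
E(a,u)=(a\,e_1u^\top+e_2e_*^\top)P_1,\qquad\text{so that}\qquad \ell(E(a,u))=-\log\{\beta^2(1-a^2)\}.
$$

Let $u^0$ be the unit vector for which $u^{0\top}v_g$ is a fixed positive multiple of $(G+1)/2-g$.

We use two terms.

- A *$k$-tie* is a matrix $U\in\mathcal U$ with $Uw_1\ne0$ and $\ell(UP_1)=\ell(UP_k)>\ell(UP_j)$ for all $j\ne1,k$.
- A *move* replaces $E\in\mathcal E$ by a matrix $E+\xi s_k^\top$ of the same level, for some $k\ne1$ and $\xi\in\mathbb R^p$.

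**Lemma 1.** *For sufficiently small $a_0>0$, the matrix $E^0=E(a_0,u^0)$ has the following properties.*

*(i) For every $k\ne1$ there is a $k$-tie $U_k$ with $U_kP_1=E^0$.*

*(ii) Every neighborhood $\mathcal N_0$ of $E^0$ in $\mathcal E$ contains a neighborhood $\mathcal N_1$ with this property: each point of $\mathcal N_1$ is joined to the positive multiple of $E^0$ of the same level by at most $2pG$ moves within $\mathcal N_0$.*

*Proof.* (i) Consider $U=a_0e_1\sigma^\top+e_2\zeta^\top$, where $\sigma=u^0+tw_1$ and $\zeta=e_*+sw_1$. Then $UP_1=E^0$ for all $s$ and $t$. By (4), a higher level corresponds to a lower score $(Uw_j)^\top(I-UU^\top)^{-1}Uw_j$. Completing the square, the score of group $j$ equals

$$
\frac{(\zeta^\top w_j)^2}{1-|\zeta|^2}+\frac{a_0^2z_j^2}{d},\qquad z_j=\sigma^\top w_j+\frac{(\sigma^\top\zeta)(\zeta^\top w_j)}{1-|\zeta|^2},
$$

where $d=1+O(a_0^2)$ does not depend on $j$.

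We have $\zeta^\top w_1=\beta+s$, and $\zeta^\top w_j=\beta+sc$ for $j\ne1$. At $s_0=-2\beta/(1+c)$,

$$
\zeta^\top w_j=-\zeta^\top w_1=\frac{\beta(1-c)}{1+c},\qquad 1-|\zeta|^2=\frac{4\beta^2c}{(1+c)^2}>0.
$$

The coefficient of $t$ in $z_k$ is then $c-(1-c)^2/(4c)>0$. So for $s$ in a small compact interval around $s_0$, there is a continuous choice $t=t(s)$, independent of $a_0$, for which $z_k=0$. For small $a_0$, all these matrices lie in $\mathcal U$.

For $j\ne1,k$ we have $z_j=-\alpha u^{0\top}(v_j-v_k)\ne0$, so group $k$ has a strictly lower score than group $j$. The score of group 1 minus that of group $k$ is

$$
\frac{s(1-c)\{2\beta+s(1+c)\}}{1-|\zeta|^2}+O(a_0^2).
$$

The first term changes sign at $s_0$. For small $a_0$, the intermediate value theorem gives a tie, and $Uw_1\ne0$ there.

(ii) Use coordinates $E=\sum_{k\ge2}\xi_ks_k^\top$. The gradient of $\ell$ in $\xi_k$ is $\nabla_k\ell=2(I-EE^\top)^{-1}Es_k$. Consider the smooth vector fields that change a single $\xi_k$, in a direction orthogonal to $\nabla_k\ell$. Their flows are moves. Wherever all $\nabla_k\ell\ne0$, these fields span the common kernel of the forms $\vartheta_k=\nabla_k\ell^\top d\xi_k$.

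Let $X$ and $X'$ be such fields, for indices $k\ne j$. Differentiating the identities $\vartheta_k(X)=\vartheta_j(X')=0$ gives

$$
\vartheta_k([X,X'])=-\vartheta_j([X,X'])=\ell''(X,X'),
$$

and the other forms vanish on the bracket. Suppose $\ell''(X,X')$ can be made nonzero for every pair of indices. Then the fields and their brackets span the kernel of $d\ell=\sum_k\vartheta_k$.

We check this at $E(0,u^0)=e_2f^\top$. There $\nabla_k\ell$ is a nonzero multiple of $e_2$, because $f^\top s_k=\beta(1-c)$. Also,

$$
\ell(e_2f^\top+e_1z^\top)=-\log\beta^2+|z|^2+(f^\top z)^2/\beta^2+O(|z|^4).
$$

Hence

$$
\ell''(e_1s_k^\top,e_1s_j^\top)=2\{c-c^2+(1-c)^2\}=2(1-c)>0.
$$

By continuity, the spanning property holds near $E^0$ when $a_0$ is small.

We now follow Krener (1974). Let $d_0=p(G-1)-1$, the dimension of a level set. There is a composition $\Phi_t$ of $d_0$ flows, with times $t\in\mathbb R^{d_0}$, such that $t\mapsto\Phi_t(E^0)$ has rank $d_0$ at some arbitrarily small $t^0$. Indeed, suppose $i<d_0$ flows give rank $i$. Their local image is an $i$-dimensional manifold. If every field were tangent to it, every bracket would be too, contradicting the spanning property. Appending a non-tangent field therefore raises the rank at a nearby point.

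The map $(t,s)\mapsto\Phi_{t^0}^{-1}\Phi_t(sE^0)$ sends $(t^0,1)$ to $E^0$. It has full rank there, since changing $s$ changes the level. The inverse function theorem gives (ii). ∎

Fix such an $a_0$, and put $\ell_0=\ell(E^0)$. For a family $C=(C_1,\dots,C_G)$ of closed convex sets $C_g\subset\mathcal E_g$, define

$$
\operatorname{reg}(C)=\mathbb P_0\big(UP_{\hat h}\in C_{\hat h},\ \text{and }UP_k\notin C_k\text{ for some }k\big).
$$

**Lemma 2.** *There is an open, $\mathbb O^p$-invariant neighborhood $\mathcal N$ of $E^0$ in $\mathcal E$, with closure in $\mathcal U$, such that for each $\rho>0$ the following holds for some $K$. Suppose each $C_g$ contains the ball of radius $\rho$ about zero in $\mathcal E_g$, and $C_1$ is invariant under sign changes of rows. Then*

$$
E\in\mathcal N\cap C_1,\quad E'\in\mathcal N\setminus C_1\quad\Longrightarrow\quad \ell(E)-\ell(E')\le K\operatorname{reg}(C)^{1/(pG)}.
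$$

*Proof.* *Step 1: crossing one tie.* Let $\{g,g'\}=\{1,k\}$. Adding $\xi w_g^\top$ to $U$ leaves $UP_g$ fixed. The gradient of $\ell(UP_{g'})$ with respect to $\xi$ is

$$
2(I-UP_{g'}U^\top)^{-1}(Uw_g-c\,Uw_{g'}).
$$

This is nonzero at a $k$-tie, because by (4) the vectors $Uw_g$ and $Uw_{g'}$ have the same nonzero length in a common norm. Choose a small neighborhood $\mathcal V_k$ of $U_k$ on which these gradients stay close to their values at $U_k$, and on which all other groups have strictly lower levels.

We claim that for small $\varepsilon$ with $\operatorname{reg}(C)<\varepsilon^{pG}$, and every $k$-tie $U\in\mathcal V_k$,

$$
\operatorname{dist}(UP_g,C_g)\le\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(UP_{g'},C_{g'})\le K_1\varepsilon. \tag{8}
$$

By convexity, $C_g$ contains a ball of radius $K_0\rho\varepsilon$ whose center is within $O(\varepsilon)$ of $UP_g$. Here $K_0$ is chosen so that balls of this radius in $\mathbb R^{p\times G}$ near $U_k$ have $\mathbb P_0$-probability at least $\varepsilon^{pG}$.

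Perturb $U$ by $O(\varepsilon)$ so that $UP_g$ is that center. Then add $\xi w_g^\top$, with $|\xi|$ a large constant times $\varepsilon$, in a direction that lowers $\ell(UP_{g'})$. Every $U''$ within $K_0\rho\varepsilon$ of the resulting matrix has $\hat h=g$ and $U''P_g\in C_g$. Since $\operatorname{reg}(C)<\varepsilon^{pG}$, one of them has $U''P_{g'}\in C_{g'}$. This proves (8).

*Step 2: one move.* By the implicit function theorem, every $E$ in a small neighborhood $\mathcal N_0$ of $E^0$ equals $UP_1$ for a $k$-tie $U$ near $U_k$. Let $E+\xi s_k^\top$ be a move within $\mathcal N_0$, and put $U'=U+\xi w_k^\top$. Then

$$
U'P_k=UP_k,\qquad U'P_1=E+\xi s_k^\top.
$$

So $U'$ is also a $k$-tie, and both ties lie in $\mathcal V_k$ if $\mathcal N_0$ is small. Applying (8) twice shows that a move increases a bound $\varepsilon$ on the distance to $C_1$ by at most a constant factor. The same holds for moves within $O\mathcal N_0$, for any $O\in\mathbb O^p$, because $\mathbb P_0$ and $\hat h$ are invariant under $U\mapsto OU$.

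*Step 3: chains of moves.* Let $\mathcal N'=\mathbb O^p\mathcal B$, where $\mathcal B$ is a small open ball around $E^0$. By Lemma 1(ii), each point of $O\mathcal B$ is joined by boundedly many moves to the point $sOE^0$ of the same level. The same lemma joins $sOE^0$ to $sO'E^0$ when $O^\top O'$ is close to the identity.

Every rotation is a product of boundedly many rotations close to the identity. Hence any two points of $\mathcal N'$ of equal level are joined by boundedly many moves, after a sign change of one row of the first point if necessary. Choose $\mathcal N\subset\mathcal N'$ so small that, for all $E,E'\in\mathcal N$, the positive multiple of $E'$ with level $\ell(E)$ lies in $\mathcal N'$. None of these neighborhoods depends on $\rho$.

Suppose $E\in\mathcal N\cap C_1$ and $E'\in\mathcal N$ satisfy $\ell(E)-\ell(E')=K\varepsilon$, where $\varepsilon>0$ and $\varepsilon^{pG}>\operatorname{reg}(C)$. For large $K$ the number $\varepsilon$ is small, since $\ell$ is bounded on $\mathcal N$. Let $sE'$ have level $\ell(E)$. The chain of moves gives $\operatorname{dist}(sE',C_1)\le K_2\varepsilon$, so

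$$
sE'\in(1+K_2\varepsilon/\rho)\,C_1.
$$

Since $\ell$ is Lipschitz on compact subsets of $\mathcal U$, we also have $K\varepsilon\le K_3(s-1)$. If $K\ge K_2K_3/\rho$, it follows that $E'\in C_1$. ∎

Call a prior *symmetric* if it is invariant under permutations of the groups and sign changes of the features. A sign change of a feature changes the sign of the corresponding row of $U$. A permutation of the groups replaces $U$ by $U\Pi$, where $\Pi$ is orthogonal, permutes the $w_g$ and fixes $e_*$.

For a symmetric prior, the values $M_g(0)$ are equal, and the functions $M_g$ are relabeled copies of one another. By (5), the function $M=M_1-M_1(0)$ on $\mathcal E$ is

$$
M(E)=\int e^{-\|\Theta_1\|^2/2}\,\mathbb E_L\big[\cosh\langle L^\top\Theta_1,E\rangle-1\big]\,d\omega. \tag{9}
$$

It is nonnegative, convex and invariant under sign changes of rows. Let $C^t$ be the family of sublevel sets $\{M_g-M_g(0)\le t\}\subset\mathcal E_g$. Integrating over $t$ gives

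$$
\operatorname{Reg}(\omega)=\int_0^\infty\operatorname{reg}(C^t)\,dt. \tag{10}
$$

We also need one determinant formula. Let $O$ be a $p\times(G-1)$ matrix whose first $r$ rows are orthonormal and whose other rows vanish. Let $b=Ov_g$, regarded as a vector in $\mathbb R^r$, and let $\bar y=(y_1,\dots,y_r)$. For $U=U(aO,y)$, the matrix determinant lemma gives

$$
e^{-\ell(UP_g)}=\frac{(1-a^2)^r}{1+|y|^2}\Big\{1+\beta^2(|y|^2-|\bar y|^2)+\frac{|\beta\bar y-\alpha ab|^2}{1-a^2}\Big\}.
$$

Rearranging,

$$
e^{-\ell(UP_g)}=\beta^2(1-a^2)^r+\frac{(1-a^2)^{r-1}\,Q_{a,b}(\bar y)}{1+|y|^2}, \tag{11}
$$

where

$$
Q_{a,b}(\bar y)=|a\beta\bar y-\alpha b|^2+\alpha^2(1-a^2)(1-|b|^2).
$$

Write $E_s$ for the positive multiple of $E^0$ with level $\ell_0-s$.

**Lemma 3.** *There are bounded random matrices $Z_1,Z_2\in\mathcal E\cap\mathcal U$ and constants $\tau>0$, $m\ge pG$ and $\lambda_1>\lambda_2>0$ with the following properties.*

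*(i) $\mathbb EM(Z_1)=\mathbb EM(Z_2)$ for every symmetric prior.*

*(ii) For $0\le s\le\tau$, we have $E_s\in\mathcal N$ and*

$$
\mathbb P\{\ell(Z_1)>\ell_0-s\}\ge\lambda_1s^m,\qquad \mathbb P\{\ell(Z_2)\ge\ell_0-s\}\le\lambda_2s^m.
$$

*(iii) The convex hull of $\{E\in\mathcal N:\ell(E)\le\ell_0-\tau\}$ contains every value of $Z_1$ or $Z_2$ outside $\mathcal N$. It also contains every matrix $zf^\top$ with $|z|\le1$.*

*Proof.* Put $\kappa=(N-p)/2\ge3/2$. For $-1<b<1$, define

$$
\chi(b)=\mathbb E\big[\{(1+y_1^2)/Q_{a_0,b}(y_1)\}^{\kappa}\big],
$$

where $y$ has density (6). The ratio $Q_{a_0,b}(y_1)/(1+y_1^2)$ is a polynomial in $b$ with bounded coefficients, and it is bounded away from zero locally uniformly in $b$. Hence $\chi$ is analytic. By Fatou's lemma, $\chi(b)\to\infty$ as $b\to1$.

Let $u$ move along the shorter great circle arc from $u^0$ to $v_1$. Before the endpoint the numbers $u^\top v_g$ are distinct, so $u\ne\pm v_g$ for every $g$. At the endpoint, $u^\top v_1=1$ and $|u^\top v_G|=1/(G-1)<1$. Thus $\chi(u^\top v_1)-\chi(u^\top v_G)$ is analytic along the arc and is not identically zero. Fix $u$ close to $u^0$ where it is nonzero.

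Let $H$ be independent of $y$, with density proportional to $t^{pG-1}$ on a short interval $[0,t_0]$. Define $a\le a_0$ by $-\log\{\beta^2(1-a^2)\}=\ell_0-H$. Let $\Pi$ correspond to reversing the order of the groups, so that $\Pi u^0=-u^0$. Set

$$
U=U(ae_1u^\top,y),\qquad Z_1=UP_1,\qquad Z_2=U\Pi P_1=UP_G\Pi.
$$

Property (i) is Proposition 2(iii) for groups 1 and $G$, averaged over $a$ and $\omega$.

For (ii), let $b_1=u^\top v_1$ and $b_2=u^\top v_G$. By (11) with $r=1$,

$$
\ell(Z_i)=\ell_0-H-H_i,\qquad H_i=\log\Big\{1+\frac{J_1}{J_p}\cdot\frac{Q_{a,b_i}(y_1)}{\beta^2(1-a^2)(1+y_1^2)}\Big\}.
$$

The beta law of $J_1/J_p$ shows that $s^{-\kappa}\,\mathbb P(H_i\le s\mid a)$ converges as $s\downarrow0$, uniformly in $a$. The limit is continuous in $a$. At $a_0$ it equals $\chi(b_i)$ times a positive constant that does not depend on $i$. Integrating over $H$ gives

$$
\mathbb P\{\ell(Z_i)\ge\ell_0-s\}\sim K\chi(b_i)\,s^{m},\qquad m=pG+\kappa.
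$$

The same holds with strict inequality. Since $\chi(b_1)\ne\chi(b_2)$, property (ii) holds for small $\tau$, after exchanging the names $Z_1$ and $Z_2$ if necessary.

For (iii), the $p\times2$ matrix $L_y^{-1}[e_1,y]$ is a contraction. Hence each value of $Z_i$ has the form $\Gamma B$, where $\|\Gamma\|_2\le1$ and $B$ consists of the first two rows of $E(a,u)$ or of $E(a,-\Pi u)$. If $u$ is close to $u^0$ and $t_0$ is small, then $B$ is close to the corresponding block $B^0$ of $E^0$. The block $B^0$ has rank two, because $u^0\ne\pm v_1$.

There is therefore an $\eta\in(0,1)$ such that $\Gamma B\in\mathcal N$ whenever both singular values of $\Gamma$ are at least $1-\eta$. Any other contraction is a convex combination of contractions with singular values $1$ and $1-\eta$, as its singular value decomposition shows. For such a contraction $\Gamma'$,

$$
(\Gamma'B)^\top\Gamma'B=B^\top B-(2\eta-\eta^2)B^\top oo^\top B
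$$

for some unit vector $o$. So $\Gamma'B$ lies in $\mathcal N$ and has level at most $\ell_0-\tau$, for a uniform $\tau>0$. Finally, $zf^\top=[0,z]B^0$, and the contraction $[0,z]$ has a zero singular value. ∎

Let $\Omega$ be the convex hull of $\{E\in\mathcal N:\ell(E)<\ell_0-\tau/3\}$. It is an open subset of $\mathcal E\cap\mathcal U$. By Lemma 3(iii) it contains all $zf^\top$ with $|z|\le1$, and in particular it contains zero. Fix a closed ball $\mathcal B_0\subset\Omega$ about zero, with radius $\rho_0>0$. Put $\mathcal K=\mathcal B_0\cup\{E_{\tau/2}\}$, a compact subset of $\Omega$.

**Lemma 4.** *There is a constant $K$ such that, for every symmetric prior,*

$$
\sup_\Omega M\le K\Big\{\max_{\mathcal K}M+\operatorname{Reg}(\omega)\Big\}.
$$

*Proof.* Write $M_*=\max_{\mathcal K}M$. If $M_*=0$, then $M$ vanishes identically by (9), so assume $M_*>0$. For $t\ge M_*$, Lemma 2 applies to $C^t$ with $\rho=\rho_0$. Let $\varepsilon=K_0\operatorname{reg}(C^t)^{1/(pG)}$ be the bound it provides. Let $s\in[0,\tau/2]$ be the smallest number for which $E_s\in C_1^t$.

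Suppose first that $\varepsilon<\tau/4$. By Lemma 2, every point of $\mathcal N$ with level below $\ell_0-s-\varepsilon$ lies in $C_1^t$. Together with Lemma 3(iii), this gives

$$
M(Z_2)>t\quad\Longrightarrow\quad \ell(Z_2)\ge\ell_0-s-\varepsilon.
$$

If $s>0$, then $E_{s'}\notin C_1^t$ for $0\le s'<s$. So no point of $\mathcal N\cap C_1^t$ has level above $\ell_0-s+\varepsilon$. Values of $Z_1$ outside $\mathcal N$ have level at most $\ell_0-\tau$, by convexity of $\ell$. Therefore

$$
\ell(Z_1)>\ell_0-s+\varepsilon\quad\Longrightarrow\quad M(Z_1)>t.
$$

By Lemma 3(ii),

$$
\mathbb P\{M(Z_1)>t\}-\mathbb P\{M(Z_2)>t\}\ge\lambda_1(s-\varepsilon)_+^m-\lambda_2(s+\varepsilon)^m.
$$

Since $\lambda_1>\lambda_2$, the right side is at least $\lambda s^m-K_1\varepsilon^m$ for some $\lambda>0$. To see this, treat separately the cases where $\varepsilon/s$ is below and above a small constant. As $m\ge pG$, we obtain

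$$
\mathbb P\{M(Z_1)>t\}-\mathbb P\{M(Z_2)>t\}\ge\lambda s^m-K_2\operatorname{reg}(C^t). \tag{12}
$$

If $\varepsilon\ge\tau/4$, then $\operatorname{reg}(C^t)$ is bounded below, and (12) holds after enlarging $K_2$.

By Lemma 3(i), the left side of (12) integrates to zero over $t\ge0$. It is at least $-1$ for $t<M_*$. Also, $s\ge\tau/4$ when $M_*\le t<M(E_{\tau/4})$. Using (10),

$$
0\ge-M_*+\lambda(\tau/4)^m\{M(E_{\tau/4})-M_*\}_+-K_2\operatorname{Reg}(\omega).
$$

Hence $t_1=\max\{M_*,M(E_{\tau/4})\}$ is at most $K_3\{M_*+\operatorname{Reg}(\omega)\}$.

By (10), the interval $[t_1,\,t_1+M_*+K_4\operatorname{Reg}(\omega)]$ contains a $t$ with $\operatorname{reg}(C^t)\le1/K_4$. For large $K_4$ this gives $\varepsilon\le\tau/12$. Since $E_{\tau/4}\in C_1^t$, Lemma 2 shows that $C_1^t$ contains every point of $\mathcal N$ with level below $\ell_0-\tau/3$. By convexity, it contains $\Omega$. ∎

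### Proof of Theorem 1

**Equal group sizes.** Suppose (7) fails at $\mu^0$. The function $\operatorname{Reg}$ is convex, and it is invariant under permutations and sign changes. Averaging over this finite group gives symmetric priors $\omega_j$ with $\operatorname{Reg}(\omega_j)\to0$ and with $\omega_j(\{\mu^0\})$ bounded away from zero.

Let $M^{(j)}$ be the corresponding functions (9). Since $\Theta_1\ne0$ at $\mu^0$, the numbers $\max_{\mathcal K}M^{(j)}$ are bounded away from zero. After rescaling the priors, we may assume

$$
\max_{\mathcal K}M^{(j)}=1,\qquad \operatorname{Reg}(\omega_j)\to0.
$$

*Step 1: a nonzero analytic limit.* By Lemma 4, the $M^{(j)}$ are uniformly bounded on $\Omega$. The identity $|\cosh(s+it)-1|=\cosh s-\cos t$, together with (9), gives

$$
|M^{(j)}(E+iE')|\le M^{(j)}(E)+\|E'\|^2/\rho_0^2.
$$

By Montel's theorem, a subsequence converges locally uniformly on $\Omega+i\mathcal E$ to a holomorphic function $M^\infty$. We have $M^\infty(0)=0$ and $\max_{\mathcal K}M^\infty=1$. For every $E\in\mathcal E$, the Taylor series of $s\mapsto M^\infty(sE)$ at zero contains only even powers, and its coefficients are nonnegative.

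*Step 2: the limit is a function of the level.* Let $E,E'\in\mathcal N\cap\Omega$ with $\ell(E')<\ell(E)$, and suppose $M^\infty(E')>M^\infty(E)$. Take $t$ in a closed interval of positive length strictly between these two values. For large $j$, the set $\{M^{(j)}\le t\}$ contains $E$ and $\min(t,1)\mathcal B_0$, but not $E'$. Lemma 2 then bounds $\operatorname{reg}(C^t)$ away from zero, uniformly in $t$ and $j$. By (10), this contradicts $\operatorname{Reg}(\omega_j)\to0$.

By continuity, $M^\infty$ is constant on each level set of $\ell$ in $\mathcal N\cap\Omega$. Hence $dM^\infty\wedge d\ell=0$ on that open set, and by analyticity throughout $\Omega$. The level sets of $\ell$ near zero are connected smooth hypersurfaces. So near zero,

$$
M^\infty(E)=F\big(1-e^{-\ell(E)}\big),\qquad\text{where}\quad F(s^2)=M^\infty(s\,e_2f^\top/\alpha). \tag{13}
$$

Choose $\alpha_1>\alpha$ with $\alpha_1e_2f^\top/\alpha\in\Omega$. The series for $M^{(j)}(s\,e_2f^\top/\alpha)$ have nonnegative coefficients and are uniformly bounded at $s=\alpha_1$. Therefore $F(t)=\sum_{i\ge1}\phi_it^i$, with $\phi_i\ge0$, converges for $|t|<\alpha_1^2$. By analyticity, (13) holds on the convex open set

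$$
\Omega'=\Omega\cap\{1-e^{-\ell}<\alpha_1^2\}.
$$

This set contains all $zf^\top$ with $|z|\le1$.

The function $F$ is not zero, because $M^\infty$ is not. Nor is it linear. Otherwise, for $E\in\mathcal E$ of rank two with both singular values equal to one, we would have $M^\infty(sE)=\phi_1(2s^2-s^4)$, which has a negative coefficient. Thus $F$ is strictly convex on $[0,\alpha_1^2)$.

*Step 3: contradiction.* Since $G\ge3$, there is $\varphi\in(-\pi/4,0)$ with $\sin2\varphi=-1/(G-1)$. Let $O$ map $\operatorname{span}(v_1,v_2)$ isometrically onto $\operatorname{span}(e_1,e_2)$ and vanish on the orthogonal complement, with

$$
Ov_1=b_1=(\cos\varphi,\sin\varphi),\qquad Ov_2=b_2=(\sin\varphi,\cos\varphi).
$$

Let $U=U(aO,y)$ with $a>0$ small. After relabeling, $UP_g$ is within $\sqrt2\,a$ of $\{zf^\top:|z|\le1\}$, uniformly in $y$. It therefore stays in a compact subset of $\Omega'$. Passing to the limit in Proposition 2(iii) gives

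$$
\mathbb E_yF\big(1-e^{-\ell(UP_1)}\big)=\mathbb E_yF\big(1-e^{-\ell(UP_2)}\big). \tag{14}
$$

By (11) with $r=2$,

$$
1-e^{-\ell(UP_g)}=A_0(y)+A_1(y)\,\bar y^\top b_g,\qquad g=1,2,
$$

where $A_0$ and $A_1>0$ depend only on $|\bar y|$ and $|y|$. Define

$$
\Psi(y,t)=\tfrac12\big\{F(A_0+A_1t)+F(A_0-A_1t)\big\}.
$$

By strict convexity of $F$, this is strictly increasing in $|t|$.

Let $y'$ be $y$ with its first two coordinates exchanged. The density $q$ is even, and the exchange swaps $\bar y^\top b_1$ with $\bar y^\top b_2$. So the left side of (14) minus the right side equals

$$
\frac12\int\big\{\Psi(y,\bar y^\top b_1)-\Psi(y,\bar y^\top b_2)\big\}\big\{q(y)-q(y')\big\}\,dy.
$$

The first factor has the sign of

$$
(\bar y^\top b_1)^2-(\bar y^\top b_2)^2=\cos(2\varphi)\,(y_1^2-y_2^2).
$$

By (6), $q(y)/q(y')=(1+y_2^2)/(1+y_1^2)$, so the second factor has the opposite sign. The integral is strictly negative, which contradicts (14). Hence (7) holds, and Proposition 3 completes this case.

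**Unequal group sizes.** Here a local exchange of decisions suffices, and the third group plays no essential role. Fix $g$ and $k$ with $n_g\ne n_k$, and take $\Sigma=I$.

Let $P$ be the projection onto $\operatorname{span}(w_g,w_k)^\perp$. For $j\in\{g,k\}$, write $P_j=P+a_ja_j^\top$ with $|a_j|=1$. Put

$$
Z=(I-UPU^\top)^{1/2},\qquad z_j=Z^{-1}Ua_j,\qquad t_j=|z_j|^2,\qquad t=z_g^\top z_k,\qquad \varrho=a_g^\top a_k.
$$

By Proposition 2(ii), under $\mathbb P_0$ the pair $(z_g,z_k)$ is independent of $UP$, and its law is invariant under $\mathbb O^p$. Since $p\ge2$, the triple $(t_g,t_k,t)$ has a positive continuous density $\psi$ on the convex open set

$$
0\prec\begin{pmatrix}t_g&t\\t&t_k\end{pmatrix}\prec\begin{pmatrix}1&\varrho\\\varrho&1\end{pmatrix}.
$$

The ratio in (4) for group $j$ equals $(1-t_j)/d$, where

$$
d=\frac{(1-t_g)(1-t_k)-(\varrho-t)^2}{1-\varrho^2}.
$$

So rule (2) prefers $g$ to $k$ exactly when

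$$
\Phi:=\frac{\nu}{c_g}(1-t_g)-\frac{\nu}{c_k}(1-t_k)+\kappa_0d<0,\qquad \kappa_0=\frac\nu{c_k}-\frac\nu{c_g}+2\log\frac{n_k}{n_g}.
$$

The logarithm of a positive rational number other than one is irrational, so $\kappa_0\ne0$.

The function $\Phi$ takes both signs, since $x$ may be close to either sample mean and far from the other. Its zeros in the plane $t=\varrho$ lie on a curve, which cannot separate the domain. Hence $\Phi$ has a zero with $t\ne\varrho$, and $\partial\Phi/\partial t\ne0$ there.

Near this zero, choose compact boxes

$$
\mathcal Q_-=I_1\times I\times I_-\quad\text{with }\Phi<0,\qquad \mathcal Q_+=I_2\times I\times I_+\quad\text{with }\Phi>0.
$$

Choose them so that $|I_1|=|I_2|$, $|I_-|=|I_+|$, and $I_1$ lies to the left of $I_2$.

The scores of $g$ and $k$ in (2) are bounded on these boxes. For $j\ne g,k$, we have $Pw_j\ne0$ and

$$
(Uw_j)^\top(I-UU^\top)^{-1}Uw_j\ge|Z^{-1}Uw_j|^2\ge\big(|Z^{-1}UPw_j|-1\big)_+^2.
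$$

Let $\mathcal A$ be the event that $|Z^{-1}UPw_j|$ exceeds a large constant for all $j\ne g,k$. It depends only on $UP$ and has positive probability. On $\mathcal A$, we have $\hat h=g$ in $\mathcal Q_-$ and $\hat h=k$ in $\mathcal Q_+$.

Modify $\hat h$ on $\mathcal A$ as follows. In either box, exchange the labels $g$ and $k$ with probability $\varepsilon/\psi(t_g,t_k,t)$, where $\varepsilon>0$ is small. For $j\in\{g,k\}$, let $F_j(UP,t_j)$ be the average of $f_j$ over the sphere $|z_j|^2=t_j$, with $UP$ fixed.

The probability of a correct decision under label $k$ is unchanged, because the two boxes contribute the same integral of $F_k$ with opposite signs. It is also unchanged under labels other than $g$ and $k$. Under label $g$, it changes by

$$
\varepsilon\,|I|\,|I_+|\ \mathbb E_0\Big[\mathbf 1_{\mathcal A}\Big\{\int_{I_2}F_g(UP,s)\,ds-\int_{I_1}F_g(UP,s)\,ds\Big\}\Big].
$$

By (5), $F_g$ is a mixture of spherical means of exponentials. It is therefore nondecreasing in $s$, and strictly increasing if $\Theta_ga_g\ne0$. That condition holds when $\mu_g\ne\mu_k$, because $\Theta_gw_g=0$ and $\Theta_gw_k=\sqrt{c_k}(\mu_g-\mu_k)$.

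Average these modified rules over all pairs with $n_g\ne n_k$. Those pairs form a connected graph on the groups. So if the means are not all equal, one such pair has $\mu_g\ne\mu_k$, and the gain is positive. Proposition 2(i) completes the proof. ∎

### Proof of Corollary 1

The function $\gamma$ has a positive minimum on $[\delta_0,\delta_1]$. Take the supremum of both sides of (3) over the given set, or integrate both sides against the given distribution. ∎

### Proof of Corollary 2

Conditionally on $\hat V$, the projected observations follow the model of Section 2.2 in dimension $G-1$. Their means are $\hat V^\top\mu_g$ and their covariance is $\hat V^\top\Sigma\hat V$. Rule (1) is rule (2) applied to these projections. Since $2\le G-1\le N-G$, Theorem 1 applies. ∎
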